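# Near-Optimal Memory for Temporal Triangle Counting in Streaming with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the counts of the eight temporal triangles in one pass over an edge stream is a basic task in temporal graph analysis. The algorithm STEP of Venturin, Sarpe and Vandin solves it with a predictor that marks the $K$ edges contained in the most triangles. Suppose that every time window holds at most $M$ edges, there are at least $T$ triangles, and each unmarked edge lies in at most $\rho$ of them. Their analysis then gives accuracy $\varepsilon$ with memory $O(K+\varepsilon^{-1}M^{3/2}\sqrt{\rho/T})$.

We determine the memory complexity of this problem, up to logarithmic factors, as a function of all five parameters. Our algorithm reduces the second term by a factor of order at least $\sqrt M$, and it compresses the marked edges whenever storing all of them is unnecessary. We prove a matching lower bound for every one-pass algorithm, even with a perfect predictor.

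We also settle the problem when nothing is promised about $T$ or $\rho$. Up to logarithmic factors, the optimal memory is $(M/\varepsilon)^{2/3}$ for the best choice of $K$, and $\sqrt M/\varepsilon$ if the predictor reports the rank of each edge.

## 1 Introduction

*Temporal graphs* record who interacts with whom, and when. Their *temporal triangles* [14] are triples of interactions among three vertices that occur in a prescribed order within time $\delta$. Edge directions and order distinguish eight types, whose counts are a standard summary of a temporal network.

On a chronological stream, the counts can be computed exactly by storing the last $\delta$ time units. This takes memory proportional to the maximum number $M$ of edges in such a window. To use less, Venturin, Sarpe and Vandin [16] introduced STEP. It stores the $K$ edges that a *ranking predictor* marks as heavy and samples the others. The proof of their main theorem [16, Theorem 1] gives expected memory

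$$
O\left(K+\varepsilon^{-1}M^{3/2}\sqrt{\rho/T}\right), \tag{1}
$$

where $T$ is the triangle count and $\rho$ bounds the number of triangles on an unmarked edge. They assume that $K=o(M)$ and that the eight counts are comparable. Their statement writes $\sqrt\rho$ as $T^\gamma$ and absorbs $K$ into the second term.

Bound (1) is sublinear only when $T/\rho$ is much larger than $M/\varepsilon^2$. To our knowledge, no better upper bound and no matching lower bound were known in this model.

**Main contributions.** We characterize the memory needed to count temporal triangles with ranking predictions.

1. We give an algorithm whose memory is, up to logarithmic factors, an explicit quantity $S\le 2K+2\varepsilon^{-1}M\sqrt{\rho/T}$ (Theorem 1). The saving of $\sqrt M$ over (1) comes from a sharper variance analysis. Savings on the term $K$ come from a new treatment of heavy edges.
2. We prove that every one-pass algorithm needs $\Omega(S)$ bits, for all admissible parameters and all $\varepsilon$ below an absolute constant (Theorem 2).
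3. We remove the promises on $T$ and $\rho$, and obtain matching bounds for every coarsening of the ranking (Theorems 3 and 4). The optimum is $(M/\varepsilon)^{2/3}$ with one predicted bit per edge, and $\sqrt M/\varepsilon$ with the full rank.

## 2 Preliminaries

A temporal edge $(u,v,t)$ is directed from $u$ to $v\neq u$ and has timestamp $t$. We write $\langle x\rangle=\min\{1,x\}$.

**Definition 1** ([14]). Given $\delta>0$, a *triangle* is a triple $(e_1,e_2,e_3)$ of temporal edges that form a 3-cycle when directions are ignored, and whose timestamps satisfy $t_1<t_2<t_3\le t_1+\delta$.

Name the vertices so that $e_1,e_2,e_3$ join $\{u,v\},\{u,v'\},\{v,v'\}$, respectively. Set $\sigma_1,\sigma_2,\sigma_3$ to $+1$ if the respective edge is directed $u\to v$, $u\to v'$, $v\to v'$, and to $-1$ otherwise. The eight sign vectors are the eight *types*. Let $\mathcal T_i$ be the set of triangles of type $i\in[8]$, and let $\mathcal T=\bigcup_i\mathcal T_i$.

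**Definition 2** ([16]). The *weight* $W(e)$ is the number of triangles containing $e$. The *rank* of $e$ is its position when the edges are sorted by non-increasing weight. The *perfect ranking predictor* labels the edges of rank at most $K$ *heavy* and the others *light*. We write $\rho_K$ for the weight at rank $K+1$.

Let $m_\delta$ be the maximum number of edges in a closed time interval of length $\delta$. The weights sum to $3|\mathcal T|$, and at most $2m_\delta$ edges lie within time $\delta$ of a given edge. Therefore

$$
W(e)\le 3|\mathcal T|/\operatorname{rank}(e),\qquad W(e)\le 2m_\delta^2. \tag{2}
$$

**Streaming model.** The $m$ edges arrive once, with strictly increasing timestamps. Each comes with its predicted label, and the predictor cannot be queried otherwise. *Memory* means worst-case peak memory. A word holds a vertex, a timestamp, or an integer with logarithmically many bits. Our upper bounds allow any tie-breaking in the ranking. Our lower bounds hold even when ties always favor the earlier edge.

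**Computational problem.**

**Problem 1.** Given $\varepsilon\in(0,1]$, output $c_1,\dots,c_8$ such that $\max_i\big|c_i-|\mathcal T_i|\big|\le\varepsilon|\mathcal T|$ with probability at least $2/3$.

When the counts are comparable, as assumed in [16], this is equivalent to a relative approximation of every count, up to a constant factor in $\varepsilon$. Our algorithms do not need comparable counts to solve Problem 1, and all our hard instances have comparable counts.

Let $M,T,\rho\ge1$ and $0\le K\le M$ be integers. A labeled stream *obeys* $(M,K,\rho,T)$ if $m_\delta\le M$, $|\mathcal T|\ge T$, at most $K$ edges are heavy, and every light edge has weight at most $\rho$. The labels need not come from a perfect predictor.

The parameters are *admissible* if $\rho\le2M^2$ and $(K+1)\rho\le3T$. By (2), both inequalities hold for the true values $M=m_\delta$, $\rho=\rho_K$, $T=|\mathcal T|$ of any stream.

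Put $\theta=\varepsilon T$ and $\mu=\min\{\rho,M\}$. Our bound is $S=S_1+S_2+S_3+S_4$, where

$$
S_1=M\left\langle\frac{\sqrt{\mu T}}{\theta}\right\rangle,\quad
S_2=M\left\langle\frac{\rho T}{\theta^2}\right\rangle,\quad
S_3=K\left\langle\frac{K^2}{\theta}\right\rangle,\quad
S_4=K\left\langle\frac{\mu M}{\theta}\right\rangle\left\langle\frac{\rho M}{\theta}\right\rangle .
$$

## 3 Algorithms

We outline the ideas (Section 3.1), describe and analyze the main algorithm (Sections 3.2 and 3.3), and then consider finer predictions (Section 3.4). All proofs are in Appendix B.

### 3.1 Overview

Like STEP, we count a triangle when its last edge arrives, provided that its first two edges are stored. Two observations reduce the memory.

First, many triangles can share their first two edges, but no more than the weight of either edge. Charging the resulting covariances to single edges removes a factor $M$ from the variance bound of [16].

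Second, once two edges of a triangle and its type are fixed, the possible remaining edges are all the edges on one ordered vertex pair in one time interval. We can therefore replace the heavy edges by any weighted subset that approximately preserves such interval counts. A variant of the Misra–Gries summary [11] builds this subset deterministically.

### 3.2 Algorithm description

Each edge receives a *multiplier* $\xi_e\ge0$ on arrival.

> **Algorithm 1: Count.** Start with an empty store and $c_1=\dots=c_8=0$. When $e=(u,v,t)$ arrives:
>
> 1. Remove the stored edges with timestamp less than $t-\delta$.
> 2. For all stored $f,f'$ and all $i$ with $(f,f',e)\in\mathcal T_i$, add $\xi_f\xi_{f'}$ to $c_i$.
> 3. Compute $\xi_e$. If $\xi_e>0$, store $e$ with its label and multiplier.

The output is $c_i=\sum_{(e_1,e_2,e_3)\in\mathcal T_i}\xi_{e_1}\xi_{e_2}$. We use two rules to assign multipliers.

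*Sampling at rate $p_e$* sets $\xi_e=1/p_e$ with probability $p_e$, and $\xi_e=0$ otherwise, independently across edges. Rates may be rounded up to powers of $1/2$. This makes the multipliers integers, preserves our variance bounds, and at most doubles the expected sample.

*Compression* applies to heavy edges. Call the time intervals $[j\delta,(j+1)\delta)$ *blocks*.

> **Algorithm 2: Compress, with integer capacity $\kappa\ge1$.** In each block, split the heavy edges into consecutive phases $h=0,1,\dots$ of $\kappa2^h$ edges each. The last phase may be incomplete. Start each phase with an empty table of counters. When $e=(u,v,t)$ arrives in phase $h$:
>
> 1. Increment the counter of the ordered pair $(u,v)$, creating it if necessary.
> 2. If it equals $2^h$, delete it and set $\xi_e=2^h$. Otherwise set $\xi_e=0$.
> 3. If there are now $\kappa+1$ counters, decrement all of them and delete those equal to zero.

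The main algorithm combines the two rules.

> **Algorithm 3.** Let $C=10^5$ and $\kappa=\lceil C(S+1)\rceil$. Sample light edges at rate $p=\langle C\sqrt{\mu T}/\theta+C\rho T/\theta^2\rangle$.
>
> **(a)** If $S\ge K$, run Count with multiplier $1$ on heavy edges.
>
> **(b)** If $S<K$ and $\rho M>\theta$, run Count with Compress on heavy edges.
>
> **(c)** If $S<K$ and $\rho M\le\theta$, add the outputs of two parallel runs of Count. The first sees only heavy edges and uses Compress. The second sees all edges, counts only triangles containing a light edge, and samples the $j$-th heavy edge of each block at rate $\langle\kappa/j\rangle$.

Case (a) is STEP with a smaller sampling rate.

### 3.3 Analysis

**Sampling.** The following bound allows a different rate for each edge.

**Lemma 1.** *Let $\mathcal F\subseteq\mathcal T$, and let $u_e$ count the triangles of $\mathcal F$ whose first or second edge is $e$. Sample each edge at a fixed rate $p_e>0$, and put $\nu_e=1/p_e-1$. Then $X=\sum_{(e_1,e_2,e_3)\in\mathcal F}\xi_{e_1}\xi_{e_2}$ has mean $|\mathcal F|$, and*

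$$
\operatorname{Var}[X]\le\sum_e\left(u_e^2\nu_e+\tfrac12u_e\min\{u_e,m_\delta\}\,\nu_e^2\right).
$$

**Compression.** The error caused by compression does not depend on the length of the stream.

**Lemma 2.** *Suppose that a stream has at most $K$ heavy edges, where $K\ge1$, and that its light edges have nonnegative random multipliers of mean $1$. Let $X_i$ be the output of Count with multiplier $1$ on heavy edges. Let $\widetilde X_i$ be its output with Compress and the same light multipliers. Then*

$$
\mathbb E|X_i-\widetilde X_i|\le72Km_\delta^2/\kappa .
$$

*Compress gives a nonzero multiplier to at most $\kappa(1+\log_2K)$ edges per block.*

**Memory and accuracy.** To obtain worst-case bounds, we stop the algorithm if its sample becomes unusually large. Appendix B.1 specifies this cutoff.

**Theorem 1.** *Algorithm 3 solves Problem 1 on every stream obeying $(M,K,\rho,T)$, using*

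$$
O\big((S+1)\log(K+2)+\log m\big)
$$

*words. Its memory is also $O\big(K+\varepsilon^{-1}M\sqrt{\rho/T}+\log m\big)$ words.*

The additive $\log m$ is not needed if memory is measured in expectation at each time, as in [16]. The second bound therefore improves (1) throughout its range. For example, let $\varepsilon$ and $\rho$ be constant, $T=M$ and $K\le\sqrt M$. Then (1) is $O(M)$, whereas $S=O(\sqrt M)$.

The first bound can also be far below $K$. For constant $\varepsilon$ and $\rho$, the values $K=M^{0.9}$ and $T=M^{2.7}$ give $S=O(1)$.

**Noisy predictor.** The $\alpha$-noisy predictor of [16] can mislabel only the ranks $K-\alpha,\dots,K+\alpha$. Let $\nabla_\alpha$ be $\alpha+1$ times the largest gap between consecutive weights. Every light edge has rank at least $K-\alpha$, and hence weight at most $\rho_K+\nabla_\alpha$. Theorem 1 thus applies with $\rho=\rho_K+\nabla_\alpha$. The analysis of [16, Theorem 2] has the product $\rho_K\nabla_\alpha$ in place of this sum.

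### 3.4 Using more of the ranking

Fix integers $1=r_1<r_2<\cdots$, and let $\underline r$ be the largest $r_j\le r$. A *graded predictor* labels the edge of rank $r$ with $\underline r$. Let $L\le\infty$ be the number of grades. Definition 2 is the case $(r_1,r_2)=(1,K+1)$, and the full ranking is the case $r_j=j$. Define

$$
\Psi=\sum_{r=1}^M\left\langle\frac1{\varepsilon\sqrt{\underline r}}\right\rangle .
$$

**Theorem 3.** *Run Count, sampling an edge with label $\underline r$ at rate $\langle10/(\varepsilon\sqrt{\underline r})\rangle$. This solves Problem 1 on every stream with $m_\delta\le M$, using $O(\Psi+\log m)$ words. No knowledge of $T$ or $\rho$ is required.*

**Corollary 1.** *Let $\varepsilon^2M\ge1$. For the full ranking, $\Psi=\Theta(\sqrt M/\varepsilon)$. For finite $L$, the minimum of $\Psi$ over predictors with at most $L$ grades lies between $1/2$ and $L$ times*

$$
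\varepsilon^{-2}(\varepsilon^2M)^{2^{L-1}/(2^L-1)} .
$$

*For $L=2$, this expression is $(M/\varepsilon)^{2/3}$.*

## 4 Lower bounds

Theorem 2 matches Theorem 1, and Theorem 4 matches Theorem 3, in both cases up to logarithmic factors. They apply to arbitrary randomized one-pass algorithms. By convention, an algorithm uses at least one bit. Below, $\varepsilon_0>0$ and $C_0$ are absolute constants.

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$ and let $(M,K,\rho,T)$ be admissible. Every algorithm that solves Problem 1 on streams obeying these parameters uses $\Omega(S)$ bits. This holds even if the predictor is perfect and $T\le|\mathcal T_i|\le C_0T$ for all $i$.*

Each of the four terms of $S$ is needed. For constant $\varepsilon$, the following choices make one term polynomially larger than the other three.

| $K$ | $\rho$ | $T$ | Dominant term |
|---|---|---|---|
| $1$ | $1$ | $M$ | $S_1=\Theta(M^{1/2})$ |
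| $1$ | $M^2$ | $M^{9/4}$ | $S_2=\Theta(M^{3/4})$ |
| $M^{0.9}$ | $1$ | $M^{1.8}$ | $S_3=\Theta(M^{0.9})$ |
| $M^{3/4}$ | $M$ | $M^2$ | $S_4=\Theta(M^{3/4})$ |

**Theorem 4.** *Let $\varepsilon\le\varepsilon_0$ and fix any graded predictor. Every algorithm that solves Problem 1 on streams with $m_\delta\le M$ uses $\Omega(\Psi/\min\{L,\log(2M)\})$ bits. This holds even if the eight counts are within a factor of $2$ of one another.*

The obstacle to such bounds is that labels depend on the future of the stream, so they can reveal the answer or the edges worth storing. We hide information in edge *directions*, which do not affect weights. We then add triangles that make the whole label sequence independent of the input.

## 5 Related work

**Temporal triangle counting.** We use the motif definition of Paranjape et al. [14]. Wang et al. [17] give sampling algorithms for temporal streams without predictions. The closest work is [16], from which we take the problem, the ranking predictor and the sampling scheme of case (a).

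**Static graphs and predictions.** For simple graphs with a heavy-edge oracle, Chen et al. [4] use $\widetilde O(\varepsilon^{-1}(m/\sqrt T+\sqrt m))$ space and prove a lower bound of $\Omega(\min\{m/\sqrt T,m^{3/2}/T\})$. Boldrin and Vandin [1] develop this approach further. Lemma 1 is a second-moment calculation of the kind used in [1, 4, 5], and [5] also treats multigraphs.

Without predictions, the algorithm of Jayaram and Kallaugher [7] matches the lower bounds of [2, 8]. Chakraborty et al. [3] extend it to repeated edges, but count triangles of the underlying simple graph. In the problems of [3, 4, 7], two triangles share at most one edge and there is no time window.

**Techniques.** Compress builds on Misra and Gries [11]. Recording a timestamp whenever a counter reaches a threshold is an idea used by Lee and Ting [10] for sliding windows.

Our lower bounds use the Fourier method of Gavinsky et al. [6] for Boolean Hidden Matching. The gadgets in which triangles share an edge or a vertex descend from [2] and [8]. Kapralov et al. [9] study a noisy matching problem with rarely flipped labels, whereas our labels are nearly uniform. Sawettamalya and Yu [15] derive accuracy-dependent lower bounds for static triangle counting from a gap-majority lemma, which is close in spirit to our use of independent rounds.

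## 6 Conclusion

We determined, up to logarithmic factors, the memory needed for temporal triangle counting with a ranking predictor, both with and without promises on the triangle count. The lower bounds concern peak memory and predictors that rank by total weight, as in [16]. Predictors with a separate ranking for each type may be stronger. Closing the logarithmic gaps and evaluating the algorithms on real data are left for future work.

## Appendix A. Notation and symbols

| Symbol | Meaning |
|---|---|
| $M$, $K$ | Upper bounds on the edges per window and on all heavy edges |
| $\rho$, $\mu$ | Upper bound on light weights, and $\min\{\rho,M\}$ |
| $T$, $\theta$ | Lower bound on the triangle count, and $\varepsilon T$ |
| $\xi_e$, $\kappa$ | Multiplier of $e$, and capacity of Compress |
| $S$, $\Psi$ | Memory bounds with and without promises on $\rho$ and $T$ |
| $\langle x\rangle$ | $\min\{1,x\}$ |

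## Appendix B. Missing proofs

### B.1 Upper bounds

**Proof of Lemma 1.** Let $n_{ef}$ count the triangles of $\mathcal F$ whose first two edges are $\{e,f\}$. Then $\sum_fn_{ef}=u_e$ and $n_{ef}\le\min\{u_e,m_\delta\}$. Write $\xi_e=1+\zeta_e$. The $\zeta_e$ are independent, with mean zero and variance $\nu_e$, and

$$
X=|\mathcal F|+\sum_eu_e\zeta_e+\sum_{\{e,f\}}n_{ef}\zeta_e\zeta_f .
$$

The random summands have mean zero and are pairwise uncorrelated. Using $\nu_e\nu_f\le(\nu_e^2+\nu_f^2)/2$, we get

$$
\operatorname{Var}[X]=\sum_eu_e^2\nu_e+\sum_{\{e,f\}}n_{ef}^2\nu_e\nu_f
\le\sum_e\Big(u_e^2\nu_e+\tfrac12\nu_e^2\sum_fn_{ef}^2\Big).
$$

Finally, $\sum_fn_{ef}^2\le u_e\min\{u_e,m_\delta\}$. ∎

**Proof of Lemma 2.** Consider a block $B$ with $k_B\ge1$ heavy edges and last phase $H$. Then $\kappa(2^H-1)<k_B$, so $2^H\le K$. Each phase produces at most $\kappa$ nonzero multipliers, which proves the last claim.

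Fix an ordered vertex pair and a prefix of phase $h$. The pair's *deficit* is its number of arrivals minus the sum of their multipliers. It equals the pair's current counter plus the number of decrements the pair has suffered. The counter is less than $2^h$. Each decrement step removes $\kappa+1$ units, so there are fewer than $2^h$ such steps. Hence the deficit lies in $[0,2^{h+1}]$, and it is zero for $h=0$.

Over any prefix of $B$, the deficit therefore lies between $0$ and $\sum_{h=1}^H2^{h+1}\le4k_B/\kappa$. This has two consequences.

- **(i)** The heavy multipliers in $B$ sum to at most $k_B$.
- **(ii)** For every ordered pair and time interval, the number of corresponding heavy edges in $B$ differs from the sum of their multipliers by at most $4k_B/\kappa$.

Let $\xi$ and $\widetilde\xi$ be the multipliers defining $X_i$ and $\widetilde X_i$. They agree on light edges, and

$$
X_i-\widetilde X_i=\sum_{\mathcal T_i}(\xi_{e_1}-\widetilde\xi_{e_1})\xi_{e_2}+\sum_{\mathcal T_i}\widetilde\xi_{e_1}(\xi_{e_2}-\widetilde\xi_{e_2}).
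$$

Let $B^+$ be the union of $B$ and its adjacent blocks. It has at most $3m_\delta$ edges. By (i), both $\xi$ and $\widetilde\xi$ have expected total at most $3m_\delta$ on $B^+$.

Group the first sum by the block $B$ of $e_1$ and by the edges $e_2,e_3\in B^+$. Within a group, $e_1$ ranges over all edges of $B$ on one ordered pair with timestamp in $[t_3-\delta,t_2)$. By (ii), the group has absolute value at most $4k_B\xi_{e_2}/\kappa$. The first sum thus has expected absolute value at most

$$
\sum_B(4k_B/\kappa)(3m_\delta)^2\le36Km_\delta^2/\kappa .
$$

The same bound holds for the second sum. There we group by the block of $e_2$ and by $e_1,e_3$, and use the interval $(t_1,t_3)$. ∎

**The memory cutoff.** Let $U$ be an upper bound, computed from the parameters, on the expected number of sampled edges in any window. At the $j$-th arrival, stop if more than $6U+2\log_2(8j)$ sampled edges are stored.

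A sum $Y$ of independent indicators satisfies $\mathbb P[Y\ge y]\le2^{-y}$ whenever $y\ge6\,\mathbb E Y$ [12, Theorem 4.4]. The probability of ever stopping is therefore at most $\sum_j(8j)^{-2}<1/30$. The sample always occupies $O(U+\log m)$ words.

**Proof of Theorem 1.** Fix a type $i$.

*Light edges.* We apply Lemma 1 to families $\mathcal F\subseteq\mathcal T_i$, for which $\sum_eu_e\le2|\mathcal T|$. If $p=1$, light edges contribute nothing to the variance bound. Otherwise, since $u_e\le\rho$, they contribute at most

$$
2|\mathcal T|\left(\frac\rho p+\frac\mu{2p^2}\right)\le\frac{3\theta^2|\mathcal T|}{CT}\le\frac{3\varepsilon^2|\mathcal T|^2}{C}. \tag{3}
$$

*Case (a).* Heavy edges have $\nu_e=0$. So $c_i$ is unbiased, and (3) bounds its variance.

*Case (b).* Since $S_4<K$ and $\rho M>\theta$, we have $\mu M<\theta<\rho M$. Hence $\mu=M$ and $S_4=KM^2/\theta$. By Lemma 2, the expected absolute difference between $c_i$ and the estimator of case (a) is at most $72KM^2/\kappa\le72\theta/C$.

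*Case (c).* Since $S<K\le M$ and $\rho M\le\theta$, we have

$$
K^2<\theta,\qquad S_1=M\sqrt{\mu T}/\theta,\qquad S_3=K^3/\theta,\qquad S_4=K\mu\rho M^2/\theta^2 .
$$

The heavy substream has at most $K$ edges per window. By Lemma 2, the first run counts the all-heavy triangles of type $i$ with expected absolute error at most $72K^3/\kappa\le72\theta/C$.

For the second run, let $\mathcal F$ be the remaining triangles of type $i$. A triangle of $\mathcal F$ through a heavy edge $e$ contains one of at most $2M$ nearby light edges. Together with (2), this gives $u_e\le2\mu M$.

A triangle of $\mathcal F$ meeting block $B$ contains a light edge of $B^+$, so there are at most $3\rho M$ such triangles. Hence the $u_e$ of the heavy edges in $B$ sum to at most $6\rho M$. These edges have $\nu_e\le k_B/\kappa$. Heavy edges therefore contribute at most

$$
\sum_B6\rho M\left(\frac{2\mu Mk_B}{\kappa}+\frac{Mk_B^2}{2\kappa^2}\right)
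\le\frac{12\mu\rho M^2K}{\kappa}+\frac{3\rho M^2K^2}{\kappa^2} \tag{4}
$$

to the bound of Lemma 1. The first term on the right is $12\theta^2S_4/\kappa\le12\theta^2/C$. For the second, we claim that $KM\sqrt\rho/\theta\le S+1$.

- If $\rho\le M$, then $K^2<\theta\le T$ gives $KM\sqrt\rho/\theta\le S_1$.
- If $\rho>M$, then $K\le\mu$ gives $(KM\sqrt\rho/\theta)^2\le S_4$.

So the second term is at most $3\theta^2/C^2$. Adding (3), the second run is unbiased with variance at most $18\varepsilon^2|\mathcal T|^2/C$.

*Accuracy.* In all three cases,

$$
\mathbb E\big|c_i-|\mathcal T_i|\big|\le\big(\sqrt{18/C}+72/C\big)\,\varepsilon|\mathcal T|\le\varepsilon|\mathcal T|/32 .
$$

By Markov's inequality and a union bound, the failure probability, including the cutoff, is at most $8/32+1/30<1/3$.

*Memory.* The expected number of sampled light edges in a window is $O(Mp)=O(S_1+S_2)$. A window meets at most two blocks. Compress therefore uses $O(\kappa\log(K+2))$ words. The same bound holds for the expected number of sampled heavy edges, by summing $\kappa/j$. The cutoff gives the first bound.

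Heavy edges and their counters never occupy more than $O(K)$ words. Since $\langle x\rangle\le\sqrt x$, we also have $S_1+S_2\le2\varepsilon^{-1}M\sqrt{\rho/T}$. This gives the second bound. ∎

**Proof of Theorem 3.** The output is exact if there are no triangles. Otherwise, apply Lemma 1 with $\mathcal F=\mathcal T_i$. We have

$$
\nu_e+\nu_e^2/2=(p_e^{-2}-1)/2\le\varepsilon^2\operatorname{rank}(e)/200 .
$$

By (2) and $\sum_eu_e=2|\mathcal T_i|$,

$$
\operatorname{Var}[c_i]\le\frac{\varepsilon^2}{200}\sum_eu_eW(e)\operatorname{rank}(e)\le0.03\,\varepsilon^2|\mathcal T||\mathcal T_i| .
$$

Chebyshev's inequality, summed over $i$, bounds the probability of an inaccurate estimate by $0.03$.

The edges of a window have distinct ranks, and the sampling rate is non-increasing in the rank. So a window contains $O(\Psi)$ sampled edges in expectation. The cutoff completes the proof. ∎

**Proof of Corollary 1.** For every predictor, each summand of $\Psi$ is at least $1/(\varepsilon\sqrt M)$, so $\Psi\ge\sqrt M/\varepsilon$. For the full ranking, $\Psi\le\sum_{r\le M}1/(\varepsilon\sqrt r)\le2\sqrt M/\varepsilon$.

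For each grade with $r_j\le M$, let $b_j$ be its largest rank not exceeding $M$, and set

$$
\Psi_j=b_j\left\langle1/(\varepsilon\sqrt{r_j})\right\rangle . \tag{5}
$$

Grade $j$ contributes at most $\Psi_j$ to $\Psi$. Also $\Psi\ge\Psi_j$, because the summands are non-increasing. Define $\lambda\ge1$ by $\lambda^{2-2^{1-L}}=\varepsilon^2M$. The expression in the corollary is $\varepsilon^{-2}\lambda$.

For the upper bound, choose $r_{j+1}=1+\lfloor\varepsilon^{-2}\lambda^{2-2^{1-j}}\rfloor$ for $1\le j<L$, ignoring empty grades. Then $b_j\le\varepsilon^{-2}\lambda^{2-2^{1-j}}$ for all $j$, and $\varepsilon\sqrt{r_j}\ge\lambda^{1-2^{1-j}}$ for $j\ge2$. Hence every $\Psi_j$ is at most $\varepsilon^{-2}\lambda$.

For the lower bound, put $\psi=\varepsilon^2\Psi\ge1$. By (5), $\varepsilon^2b_j\le\psi\max\{1,\varepsilon\sqrt{r_j}\}$. Since $r_1=1$ and $r_j\le2b_{j-1}$ for $j\ge2$, induction gives $\varepsilon^2b_j\le2\psi^{2-2^{1-j}}$. Some $j\le L$ has $b_j=M$, so $\psi\ge\lambda/2$. ∎

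### B.2 A parity-sum game

The game has $R$ rounds, each consisting of two items. The first is a vector $x\in\{\pm1\}^n$. The second is a list of $k$ *queries* $(Q_h,y_h)$, where the $Q_h$ are disjoint $d$-subsets of $[n]$ and $y_h\in\{\pm1\}$. The *value* of a query is $y_h\prod_{i\in Q_h}x_i$, computed with the vector of its round.

A player reads the $2R$ items in order and keeps $s\ge1$ bits between items. The player must estimate the sum $Z$ of all $N=Rk$ values. Put $N_0=500^2$.

**Lemma 3.** *Let $d\in\{1,2\}$ and $dk\le n$, and suppose that either $k=1$ or $(R,d)=(1,2)$. Let $N\ge N_0$ and $0<\Gamma\le N/100$. If a player estimates $Z$ within $\Gamma$ with probability at least $2/3$ on every input, then*

$$
s=\Omega\big(n\,\langle N/\Gamma^2\rangle^{1/d}\big).
$$

We use the hypercontractive inequality [13, Chapter 9]: for $f:\{\pm1\}^n\to\mathbb R$ and $0<\tau\le1$,

$$
\sum_{J\subseteq[n]}\tau^{|J|}\widehat f(J)^2\le\|f\|_{1+\tau}^2 . \tag{6}
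$$

Norms and Fourier coefficients are taken under the uniform measure.

**Proof.** *Two distributions.* Let $\eta=\max\{4\Gamma/N,\,20/\sqrt N\}\le1/25$. In each round, choose $x$ and the list of sets uniformly and independently. Choose the signs $y_h$ so that the query values are independent of each other and of all vectors and sets. The values have mean $0$ under $P_0$ and mean $\eta$ under $P_\eta$.

Under either distribution, Chebyshev's inequality gives $\mathbb P[|Z-\mathbb EZ|\ge\eta N/4]\le1/25$. Comparing the player's output with $\eta N/2$ therefore gives a test whose acceptance probabilities differ by at least $1/3-2/25>1/4$. Fix the player's random bits so that this gap is preserved.

The *transcript* lists, for each round, the state after reading $x$ and the queries. It determines the output. By Pinsker's inequality, the Kullback–Leibler divergence of its law under $P_\eta$ from its law under $P_0$ is at least $1/8$ nats.

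*One round.* Condition on the transcript of the earlier rounds. The new vector $x$ is uniform under both distributions. The state after reading it partitions the cube into at most $2^s$ nonempty cells. Let $A$ be the cell containing $x$, and let $f_A=(2^n/|A|)\mathbf 1_A$.

The cell and the query sets are independent, and their law is the same under both distributions. Conditioned on them, $y$ is uniform under $P_0$. Under $P_\eta$, for $I\subseteq[k]$ and $Q_I=\bigcup_{h\in I}Q_h$,

$$
\mathbb E\prod_{h\in I}y_h=\eta^{|I|}\widehat f_A(Q_I).
$$

Kullback–Leibler divergence is at most $\chi^2$-divergence. By Parseval's identity, the round therefore contributes at most $\mathbb E\sum_{I\ne\emptyset}\eta^{2|I|}\widehat f_A(Q_I)^2$.

Since $\mathbb E_A[2^n/|A|]\le2^s$, inequality (6) and Jensen's inequality give, for $1\le t\le n$,

$$
\mathbb E_A\sum_{|J|=t}\widehat f_A(J)^2\le\tau^{-t}\,\mathbb E_A\big[(2^n/|A|)^{2\tau/(1+\tau)}\big]\le\tau^{-t}4^{\tau s}.
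$$

Take $\tau=\langle t/s\rangle$ and divide by $\binom nt\ge(n/t)^t$. For a uniform $t$-set $J$ independent of $A$, we obtain

$$
\mathbb E\,\widehat f_A(J)^2\le\big(4\max\{s,t\}/n\big)^t .
$$

*All rounds.* The set $Q_I$ is a uniform set of size $d|I|$. The chain rule for divergence now gives

$$
\frac18\le R\sum_{\ell=1}^k\binom k\ell\eta^{2\ell}\left(\frac{4\max\{s,d\ell\}}n\right)^{d\ell}. \tag{7}
$$

If $k=1$, this implies $1/8\le N\eta^2(8s/n)^d$.

If $(R,d)=(1,2)$, use $\binom k\ell\le(\mathrm ek/\ell)^\ell$ and $4k\ell\le n^2$. The $\ell$-th term of (7) is then at most $\beta^\ell$, where $\beta=16\mathrm e\,\eta^2\max\{ks^2/n^2,1\}$. We must have $\beta>1/10$, since otherwise the sum is at most $1/9$. As $16\mathrm e\,\eta^2<1/10$, it follows that $16\mathrm e\,\eta^2Ns^2/n^2>1/10$.

In both cases $s=\Omega(n(\eta^2N)^{-1/d})$, and $\eta^2N=\max\{16\Gamma^2/N,400\}$. ∎

### B.3 Lower bounds

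Set $C_0=4N_0$, $R_0=800C_0$ and $\varepsilon_0=1/(2R_0)$. Define the *signed count* $D$ as the sum of $\sigma_1\sigma_2\sigma_3$ over all triangles. It is a combination of the eight counts with coefficients $\pm1$.

**Lemma 4.** *Let $n,d,k,R$ be as in Lemma 3. Suppose that each game input is encoded as a stream consisting of a fixed prefix, one segment per item, and a fixed suffix. Each segment has fixed length and depends only on its item and round number. Assume that:*

1. *the label sequence is the same for all inputs;*
2. *$D=wZ+D_0$, for fixed $w>0$ and $D_0$;*
3. *$|\mathcal T|\le C_0T$ and $N\ge\max\{N_0,R_0\theta/w\}$, where $\theta=\varepsilon T$.*

*Then solving Problem 1 on these streams requires $\Omega\big(n\langle Nw^2/\theta^2\rangle^{1/d}\big)$ bits.*

**Proof.** The player can generate each segment with its labels and simulate the algorithm. With probability at least $2/3$, the eight estimates determine $D$ within $8C_0\theta$. They thus determine $Z$ within $\Gamma=8C_0\theta/w\le N/100$. Apply Lemma 3. ∎

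**Gadgets.** Timestamps are fixed in advance. Each round, and each isolated triangle that we add, uses new vertices and lasts less than $\delta$. Consecutive ones are more than $\delta$ apart.

A vector $x$ is encoded by a *star of multiplicity $a$*. For $i=1,\dots,n$ in order, we insert $a$ parallel edges between $v_0$ and $v_i$. They are directed $v_0\to v_i$ exactly when $x_i=1$. Two gadgets may follow the star.

- $\operatorname{Link}(\{i,i'\},w,y)$, for $i<i'$, inserts $w$ parallel edges between $v_i$ and $v_{i'}$, directed $v_i\to v_{i'}$ exactly when $y=1$. We use it only with $a=1$. It creates $w$ triangles and adds $wyx_ix_{i'}$ to $D$. Its edges have weight $1$, and the two star edges get weight $w$.
- $\operatorname{Fan}(J,g,h,y)$, for $J\subseteq[n]$, takes a new vertex $u$ and inserts $g$ parallel edges $v_0\to u$. For each $i\in J$, it then inserts $h$ parallel edges between $v_i$ and $u$, directed $v_i\to u$ exactly when $y=1$. It creates $agh|J|$ triangles and adds $aghy\sum_{i\in J}x_i$ to $D$. Its first $g$ edges have weight $ah|J|$, and its other edges have weight $ag$. It adds $gh$ to the weight of each star edge indexed by $J$.

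A round uses either disjoint links or fans, so it has no other triangles. Let $\operatorname{Pad}(J,g,h)$ consist of $\operatorname{Fan}(J,g,h,1)$ and $\operatorname{Fan}(J,g,h,-1)$. Padding raises weights and contributes zero to $D$.

**Proof of Theorem 2.** We prove $s=\Omega(S_j)$ for each $j$. Since $s\ge1$, we may assume that the term under consideration exceeds a large constant. Then $M$ is large, and for $j\in\{3,4\}$ so is $K$. For $j\in\{3,4\}$ we may also assume $\theta\ge1$, because otherwise $S_2=M\ge S_j$.

Every construction has $k=1$. Its suffix consists of $T$ isolated triangles of each type, so $|\mathcal T_i|\ge T$. Suffix edges have weight $1$.

***The terms $S_1$ and $S_2$.*** Let $a=1$ and $n=\lfloor M/2\rfloor$.

- For $S_1$, let $d=2$ and $w=\lceil\mu/2\rceil$. Encode the query $(Q,y)$ by $\operatorname{Link}(Q,w,y)$.
- For $S_2$, let $d=1$, $g=\lceil\sqrt\rho/8\rceil$ and $w=g^2=\Theta(\rho)$. Encode it by $\operatorname{Fan}(Q,g,g,y)$.

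In both cases $w\le\rho$, and a round has at most $M$ edges; for $S_2$ this uses $\rho\le2M^2$. A round has $w$ triangles, and its maximum edge weight is exactly $w$.

Take $R=N_0+\lceil T/w\rceil$, and let the prefix consist of $K$ additional rounds with fixed inputs. The prefix contains at least $K$ edges of weight $w$. Since ties favor earlier edges, it contains all heavy edges. The labels are therefore fixed, and light weights are at most $\rho$.

Admissibility gives $(K+1)w\le3T$, so

$$
|\mathcal T|=8T+(K+R)w\le(12+3N_0)T\le C_0T .
$$

Also $R\ge T/w\ge R_0\theta/w$. Lemma 4 gives $s=\Omega(M\langle Tw/\theta^2\rangle^{1/d})$, which is $\Omega(S_1)$ in the first case and $\Omega(S_2)$ in the second.

***The term $S_3$.*** Use no prefix. Let $d=1$, $R=R_0$, and

$$
g=\left\lfloor\min\left\{\frac K{10R_0},\sqrt\theta\right\}\right\rfloor,\qquad
a=\left\lceil\frac\theta{g^2}\right\rceil,\qquad
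n=\left\lfloor\frac K{10aR_0}\right\rfloor .
$$

Then $w=ag^2$ lies in $[\theta,2\theta]$. Since $K/a\ge Kg^2/(2\theta)=\Omega(S_3)$, we have $n\ge1$ and $n=\Omega(S_3)$. Encode a query by $\operatorname{Fan}(Q,g,g,y)$ followed by $\operatorname{Pad}([n],1,1)$.

Each round has $an+2g+2(n+1)\le5an+2g\le K/R_0$ edges. So the rounds have at most $K\le M$ edges in total. All of them have positive weight and precede the suffix, so all are heavy. The remaining heavy labels go to the first edges of the suffix. Thus the labels are fixed, and light weights equal $1$.

There are $8T+R_0w+2anR_0\le9T+K\le C_0T$ triangles. Since $w\ge\theta$, Lemma 4 applies and gives $s=\Omega(n)=\Omega(S_3)$.

***The term $S_4$.*** Use no prefix and let $d=1$. Define the positive integers

$$
g=\min\left\{\left\lceil\frac\mu{100}\right\rceil,\lfloor\sqrt\theta\rfloor\right\},\quad
q=\min\left\{\left\lfloor\frac M{10g}\right\rfloor,\left\lfloor\frac\theta{g^2}\right\rfloor\right\},\quad
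a=\min\left\{g,\left\lfloor\frac\rho g\right\rfloor,\left\lfloor\frac\theta{qg^2}\right\rfloor\right\}.
$$

Put $w=aqg^2\le\theta$. We claim that

$$
qg^2=\Omega(\min\{\mu M,\theta\}),\qquad w=\Omega(\min\{\rho M,\theta\}). \tag{8}
$$

If $g$ or $q$ equals the entry of its minimum that involves $\theta$, then $qg^2\ge\theta/4$ and both claims hold. Otherwise $g=\Theta(\mu)$ and $qg^2=\Theta(\mu M)$. In that case, either $w\ge\theta/2$ or $a=\min\{g,\lfloor\rho/g\rfloor\}$. The latter is $\Omega(\rho/\mu)$ because $\rho\le2\mu^2$. This proves (8).

Let $R=\lceil R_0\theta/w\rceil\le2R_0\theta/w$ and $n=\lfloor K/(10aR)\rfloor$. By (8),

$$
\frac K{10aR}\ge\frac{Kqg^2}{20R_0\theta}=\Omega\big(K\langle\mu M/\theta\rangle\big).
$$

This is large because $S_4$ is, so $n\ge1$ and $n=\Omega(K\langle\mu M/\theta\rangle)$.

Fix a partition of $[n]$ into at most $2an/g+1$ groups of size at most $\lfloor g/a\rfloor$. Encode a query by $q$ copies of $\operatorname{Fan}(Q,g,g,y)$, followed by $\operatorname{Pad}(J,g,a)$ for every group $J$. Then $D=wZ$. Since $an\le M/10$, $qg\le M/10$ and $g\le M/20$, the number of edges in a round is at most

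$$
an+2qg+2(3an+g)\le M .
$$

Every star edge has weight at least $2ag$, because of the padding. Every other edge has weight at most $ag\le\rho$, and this weight depends only on its position in the stream. There are $Ran\le K$ star edges, so all are heavy. The remaining heavy labels go to fixed positions. Thus the labels are fixed, and light weights are at most $\rho$.

The number of triangles is

$$
8T+Rw+2a^2gnR\le8T+2R_0\theta+\rho K/5\le10T .
$$

Finally, $R\ge R_0\ge N_0$ and $Rw^2/\theta^2\ge w/\theta$. Lemma 4 and (8) give $s=\Omega(nw/\theta)=\Omega(S_4)$. ∎

**Proof of Theorem 4.** Consider the game with $R=1$, $d=2$, $k\ge N_0$ and $n\ge2k$. Let the prefix consist of $k$ isolated triangles of each type, and use no suffix. Encode $x$ by a star of multiplicity $1$, and each query by $\operatorname{Link}(Q_h,1,y_h)$.

Then $D=Z$, $|\mathcal T|=9k$, and each count lies in $[k,2k]$. All weights are at most $1$, so the prefix occupies ranks $1,\dots,24k$. Whenever $n+k\le M$ and the labels are fixed, Lemma 4 with $T=k$ and $w=1$ gives

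$$
s=\Omega\big(n\langle1/(\varepsilon\sqrt k)\rangle\big). \tag{9}
$$

We use two choices of $n$ and $k$, and may assume that $M$ is large.

First take $k=\lfloor M/3\rfloor$ and $n=2k$. The query sets form a perfect matching, so every edge has weight $1$ and its rank equals its position. The labels are fixed, and (9) gives $s=\Omega(\Psi_0)$, where $\Psi_0=\min\{M,\sqrt M/\varepsilon\}$.

Next, with the notation of (5), call grade $j$ *long* if $b_j\ge50N_0r_j$. For a long grade, take $k=N_0r_j$ and $n=\lfloor b_j/2\rfloor\ge25k$. The whole stream has $25k+n\le b_j\le M$ edges. Every edge after the prefix has rank in $(24k,b_j]$, so its label is $r_j$. The labels are again fixed, and (9) gives $s=\Omega(\Psi_j)$.

If a rank $r\le M$ belongs to a grade that is not long, then $\underline r>r/(50N_0)$. Such ranks contribute $O(\Psi_0)$ to $\Psi$ in total. There are at most $\min\{L,\log_2M\}$ long grades, and long grade $j$ contributes at most $\Psi_j$. Hence $\Psi=O(s\min\{L,\log(2M)\})$. ∎
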